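# Exact Inference on Average Treatment Effects without Outcome Bounds under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of an average treatment effect can be learned in finite samples from randomization alone, with no restriction on the potential outcomes. For every design, exposure mapping and contrast, we identify an integer $r_\alpha$ such that the average effect, after the $r$ largest unit-level effects are discarded, admits a bounded $1-\alpha$ confidence interval if and only if $r\ge r_\alpha$. Under local dependence, the Wald interval becomes valid at every sample size $N$ once it is widened by a constant times the largest absolute outcome observed, divided by $N$. In a balanced two-arm experiment at the 95% level, discarding four units suffices and discarding three does not. The results give exact tests of hypotheses under which no outcome is imputable, including the absence of interaction between treatment and exposure. With a misspecified exposure mapping on a network of degree $d$, exactness has no first-order cost below $d=\frac12\log_2N$, slows the detection rate between $\frac12\log_2N$ and $\log_2N$, and leaves only trivial power above $\log_2N$.

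*JEL Classification:* C12, C14, C21

## 1 Introduction

The validity of a randomization test rests on the design alone. It holds at every sample size and for arbitrary potential outcomes. In return, the null hypothesis must allow missing outcomes to be imputed. Under interference this is arranged by conditioning on focal units (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022) or by comparing assignments in pairs (Zhong, 2024).

Owusu (2023) tests constant-effect hypotheses with focal units that vary across assignments. That paper names Neyman's weak null as a next problem. It also conjectures that valid inference on averaged versions of its nulls survives a misspecified exposure mapping. In both problems nothing can be imputed. The same is true of a basic question about the source of heterogeneity: does exposure modify the direct effect, when that effect may differ freely across units?

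Existing guarantees for average effects restrict the outcomes. Studentized randomization tests are asymptotic and need moment conditions (Wu and Ding, 2021). Finite-sample methods need binary outcomes (Rigdon and Hudgens, 2015; Sudijono et al., 2026) or known bounds (Ding, 2025; Sandoval et al., 2026; Freidling, 2026). Some concession is unavoidable, since one unobserved outcome can move an average arbitrarily far (Bahadur and Savage, 1956). We show that the concession can be moved from the outcomes to the estimand, where it amounts to a few units. There are three contributions.

First, we find the exact number of extreme effects that must be discarded, for every design and exposure mapping. With bounded degrees and Bernoulli assignment, this number does not grow with the population.

Second, we show that at this minimal trimming, finite-sample validity costs only a correction of order $\max_i|Y_i|/N$ to the Wald interval. The normal critical value is unchanged, and the order of the correction cannot be reduced. For fair-coin and matched-pair experiments we give a numerical constant. For arbitrary designs, we show how to remove the outcome bound from any procedure that requires one.

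Third, we obtain exact tests of unit-level linear hypotheses, for which no trimming of the hypothesis is needed. We use them to determine, up to subpolynomial factors, the cost of exact inference under a misspecified exposure mapping.

The closest assumption-free results are those of Caughey et al. (2023). They concern quantiles of individual effects, which are only partially identified. Chen et al. (2026) study the uncorrected Wald interval when a few units dominate. Gao et al. (2026) prove impossibility results for a different problem, testing the exposure mapping itself.

Several of our tools have classical antecedents. Romano and Wolf (2000) combine finite-sample validity with Wald length for an i.i.d. mean with known bounds. The use of the sample maximum recalls the tolerance limits of Wilks (1941). Trimming about $\log(1/\alpha)$ *observations* is familiar in robust estimation (Lugosi and Mendelson, 2021). Pinelis (2007) bounds self-normalized sums of independent centered variables of bounded asymmetry. Our lower bounds follow the perturbation idea of Bahadur and Savage (1956) and Dufour (1997).

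Section 2 sets out the framework and Section 3 states the main results. Section 4 discusses implementation and Section 5 concludes. All proofs are in the Appendix.

**Notation.** We write $[N]=\{1,\dots,N\}$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. For $\alpha\in(0,1)$, the critical value $z$ solves $2\bar\Phi(z)=\alpha$.

## 2 Framework

### 2.1 Setup

An assignment $\mathbf T$ is drawn from a known design on a finite set. Unit $i\in[N]$ receives an effective treatment $E_i$, a known function of $\mathbf T$. Under an exposure mapping $\pi_i$, we have $E_i=(T_i,\pi_i(\mathbf T))$. Without interference, $E_i=T_i$.

A *schedule* $y=(y_i(e))$ is an arbitrary array of real potential outcomes. The researcher observes $\mathbf T$ and $Y_i=y_i(E_i)$. Given known weights $c_i(e)$, the effect on unit $i$ is
$$\theta_i=\theta_i(y)=\sum_e c_i(e)y_i(e).$$
Direct, spillover, total and interaction effects all have this form. Put $B=\max_i\sum_e|c_i(e)|$.

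We call $(i,e)$ a *relevant cell* if $c_i(e)\ne0$. Every unit is assumed to have a relevant cell, and every relevant cell has positive probability. Outcomes at other cells are recoded as zero. This changes no effect, and our lower bounds also hold without the recoding. Let
$$\hat M=\max_i|Y_i|.$$

Set $\psi_i=c_i(e)/\Pr(E_i=e)$ on the event $E_i=e$, and let $\bar\psi$ be the largest possible value of any $|\psi_i|$. Then $B\le\bar\psi$. The score $W_i=\psi_iY_i$ has mean $\theta_i$, and $\hat\theta=N^{-1}\sum_iW_i$ is the Horvitz–Thompson estimator.

Some results use the following condition, which concerns only the design and the exposure mapping.

**Assumption 1 (Local Dependence).** There are independent random variables, called seeds, such that each $E_i$ is a function of a fixed subset of them. Write $i\sim j$ if $i=j$ or the two subsets meet. Each $i$ has at most $D$ indices $j$ with $j\sim i$.

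For Bernoulli assignment and first-order spillovers on a network of maximum degree $d$, one can take $D=d^2+1$. Paired, cluster and two-stage designs with independent blocks are also covered.

### 2.2 The Inference Problem

Let $\bar\theta=N^{-1}\sum_i\theta_i$. For $0\le r<N$, discard the $r$ units with the largest $|\theta_i|$, breaking ties by index. The *trimmed average effect* is
$$\bar\theta_r=\frac1{N-r}\sum_{i\text{ retained}}\theta_i .$$
This is a fixed parameter of the schedule. It satisfies $|\bar\theta_r-\bar\theta|\le2r\max_i|\theta_i|/N$. We call an interval *exact* if it covers its target with probability at least $1-\alpha$ under every schedule.

We also consider the unit-level null
$$H_0:\quad\theta_i=0\ \text{ for all }i\in[N].$$
A test is exact if it rejects with probability at most $\alpha$ under every schedule satisfying $H_0$. Since $H_0$ implies $\bar\theta_r=0$ for all $r$, an exact interval for any $\bar\theta_r$ gives an exact test of $H_0$.

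**Example 1 (A null with nothing to impute).** With a binary exposure, let
$$\theta_i=\{y_i(1,1)-y_i(0,1)\}-\{y_i(1,0)-y_i(0,0)\}.$$
Then $H_0$ says that each unit has its own direct effect, which exposure does not modify. Any three of a unit's four outcomes are unrestricted. Thus no outcome can be imputed at a different effective treatment, however the focal units are chosen.

The following quantity governs both problems.

**Definition 1 (Trimming Number).** For $1\le m\le N$, let
$$h(m)=\max\Pr(E_i\ne e_i\text{ for all }i\in R),$$
where the maximum is over sets $R$ of $m$ units and choices of one relevant cell $(i,e_i)$ for each $i\in R$. Put $h(0)=1$. The trimming number is $r_\alpha=\max\{m:h(m)>\alpha\}$.

The function $h$ is nonincreasing. It is the largest probability with which $m$ outliers, placed in different units, can all go unobserved.

## 3 The Inference Procedure

### 3.1 The Minimal Amount of Trimming

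**Theorem 1 (Existence of Bounded Exact Intervals).** *For any design, effective treatments and weights, an almost surely bounded exact interval for $\bar\theta_r$ exists if and only if $r\ge r_\alpha$. Moreover, every exact interval $I$ for $\bar\theta_r$ satisfies, under every schedule,*
$$\Pr(I\text{ is unbounded})\ge h(r+1)-\alpha .$$
*If every unit has at least $k\ge2$ relevant cells, then also*
$$\Pr(I\text{ is bounded})\le\alpha(1-1/k)^{-(r+1)}. \tag{1}$$

The lower bounds apply even to well-behaved schedules and to randomized intervals. The proof also shows that no other rule for selecting the $r$ discarded units does better.

**Proposition 1 (Size of the Trimming Number).** *If every unit has at least $k$ relevant cells, then $h(m)\ge(1-1/k)^m$ under every design. If Assumption 1 holds and every relevant cell has probability at least $p$, then $h(m)\le(1-p)^{m/D}$, and hence $r_\alpha\le D\log(1/\alpha)/p$.*

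For two arms and fair coins, $h(m)=2^{-m}$ and $r_{0.05}=4$. No design has a smaller value. For the interaction in a $2\times2$ factorial with independent uniform assignment, $h(m)=(3/4)^m$ and $r_{0.05}=10$.

### 3.2 The Corrected Wald Interval

The interval that proves existence in Theorem 1 does not shrink with $N$. We now show that the same trimming permits intervals of Wald length. In each of the following settings, $V$ estimates the variance of $N\hat\theta$.

**Setting A (Network experiments).** Assumption 1 holds. Let
$$Q=\sum_i\sum_{j\sim i}q_{ij}(E_i,E_j)Y_iY_j$$
be a variance estimator with known coefficients. It is required to be *conservative*, meaning that $\mathbb EQ\ge\operatorname{Var}(\sum_iW_i)$ for every schedule. The estimator of Aronow and Samii (2017) is an example. For a fixed $\delta\in(0,1]$, put
$$V=\max\Big\{Q,\ \delta\sum_iY_i^2\Big\},\qquad \Lambda=\max\{2,\,D,\,\bar\psi,\,\max|q_{ij}|,\,1/\delta\}.$$
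The floor guards against a degenerate or negative $Q$.

**Setting B (Complete randomization).** There is no interference, and $\theta_i=y_i(1)-y_i(0)$. The design is complete randomization with arm sizes $N_1,N_0\ge2$, so $\hat\theta$ is the difference in means. With $s_t^2$ the sample variance in arm $t$, put
$$V=N^2\Big(\frac{s_1^2}{N_1}+\frac{s_0^2}{N_0}\Big),\qquad\Lambda=\max\{N/N_1,\,N/N_0\}.$$

**Theorem 2 (Finite-Sample Validity of the Corrected Wald Interval).** *There are an absolute constant $\nu$ and a constant $c_\alpha$, depending only on $\alpha$, with the following property. In Setting A or B, suppose that $h(r+1)<\alpha$ and*
$$C\ge\frac{c_\alpha\Lambda^\nu(r+1)}{\sqrt{\alpha-h(r+1)}}.$$
*Then, for every schedule, the interval*
$$\hat\theta\pm\frac{z\sqrt V+C\hat M}{N} \tag{2}$$
*covers $\bar\theta_r$ with probability at least $1-\alpha$.*

The theorem applies at $r=r_\alpha$, except in the boundary case $h(r_\alpha+1)=\alpha$. If $C$ stays bounded and $\hat M/\sqrt V\to0$ in probability, the ratio of the lengths of (2) and $\hat\theta\pm z\sqrt V/N$ tends to one. Regularity conditions on the outcomes are therefore needed only to assess length.

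A union bound cannot prove Theorem 2. The critical value $z$ already uses the whole error budget $\alpha$. In addition, the largest potential outcomes may go unobserved with a probability close to $\alpha$. The proof shows that these two errors do not add.

**Corollary 1 (Four Units Suffice and Three Do Not).** *There is an absolute constant $C$ such that, in every balanced completely randomized experiment with $N\ge8$ and no interference, Neyman's 95% interval widened by $C\hat M/N$ on each side is exact for $\bar\theta_4$. Under every two-arm design, every exact 95% interval for $\bar\theta_3$ is unbounded with probability at least $1/5$.*

For fair coins the constant can be given numerically.

**Theorem 3 (An Explicit 95% Interval).** *Let $N\ge5$. Let $W_1,\dots,W_N$ be independent, with $W_i$ equally likely to take each of two arbitrary values whose mean is $\theta_i$. Then*
$$\frac1N\sum_iW_i\ \pm\ \frac{1.96\,\big(\sum_iW_i^2\big)^{1/2}+50\max_i|W_i|}{N}$$
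*covers $\bar\theta_4$ with probability at least $0.95$.*

This covers fair-coin experiments, where $W_i=2(2T_i-1)Y_i$. It also covers matched pairs, where $W_i$ is the treated-minus-control difference in pair $i$ and pairs are the units being trimmed.

The order of the correction cannot be reduced. Suppose four of the $W_i$ equal $\pm1$ and the rest are zero. All effects vanish, yet with probability $1/8$ we have $|\sum_iW_i|=4$, while $1.96(\sum_iW_i^2)^{1/2}=3.92$. Thus no constant below $0.08$ can replace $50$, for any $N$.

### 3.3 Arbitrary Designs

For other designs we start from a procedure that needs an outcome bound. Following the idea of Berger and Boos (1994), we treat that bound as a nuisance parameter.

For each $u\ge0$, let $I_u$ be a nonempty interval that covers $\bar\theta$ with probability at least $1-\beta$ whenever all potential outcomes lie in $[-u,u]$. Fix integers $r\le r'<N$. Let $|Y|_{(j)}$ be the $j$th largest absolute observed outcome. For each $u\in[\,|Y|_{(r'+1)},\hat M\,]$, clip the observed outcomes to $[-u,u]$ and compute $I_u$. Let $H$ be the convex hull of these intervals, and put $\kappa=4Br'/N$.

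**Theorem 4 (Removing the Outcome Bound).** *The following hold for every design and schedule.*

1. *If $r'=r$, then $H$ widened by $\kappa\hat M$ on each side misses $\bar\theta_r$ with probability at most $\beta+h(r+1)$.*
2. *Let $r'>r$. Suppose that, for every $u$ and every schedule bounded by $u$, the distance from $\bar\theta$ to $I_u$ exceeds $wu$ with probability at most $\eta$. Then $H$ widened by $(\kappa+\sqrt{\kappa w})\hat M$ on each side misses $\bar\theta_r$ with probability at most*
$$\max\{\beta+h(r'+1),\ \eta+h(r+1)\}.$$

In part 2, a large $r'$ lets $\beta$ be close to $\alpha$ while $r$ stays minimal. The added margin is negligible relative to $w\hat M$ whenever $Br'/N=o(w)$.

### 3.4 Null Hypotheses without Imputable Outcomes

Under $H_0$ the scores have mean zero, so a simpler variance estimator is available.

**Corollary 2 (Exact Tests of Unit-Level Nulls).** *Under Assumption 1, let $Q=\sum_i\sum_{j\sim i}W_iW_j$. Define $V$ and $\Lambda$ as in Setting A, and choose $r$ and $C$ as in Theorem 2. The test that rejects when $|\sum_iW_i|>z\sqrt V+C\hat M$ is exact for $H_0$.*

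For Example 1, this is an exact test of no interaction with arbitrary unit-specific direct and spillover effects. Its power is limited by the following bound, which applies to every method.

**Proposition 2 (A Bound on Power).** *Suppose every unit has at least $k\ge2$ relevant cells. Under any design, an exact test of $H_0$ has power at most $\alpha(1-1/k)^{-m}$ against any schedule with $m$ nonzero effects.*

### 3.5 Misspecified Exposure Mappings

Let the network be $d$-regular and let treatments be independent fair coins. Each outcome may depend arbitrarily on the treatments of the unit and its neighbors, so $E_i$ is the full vector of these $d+1$ treatments.

The researcher uses a working exposure $\pi_i$, a function of the neighbors' treatments. For the exposure value $\pi^*$ of interest, assume $\Pr(\pi_i=\pi^*)\ge p_*$ for a fixed $p_*>0$. Define
$$\theta_i=\mathbb E[Y_i\mid T_i=1,\pi_i=\pi^*]-\mathbb E[Y_i\mid T_i=0,\pi_i=\pi^*].$$
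Then $H_0$ is the averaged null that Owusu (2023) proposes for a misspecified mapping.

**Theorem 5 (Two Degree Thresholds).** *Consider any sequence of such experiments with $d/\log_2N\to b$. Let $Q$ be as in Corollary 2.*

1. *If $b<1/2$, there are exact tests and numbers $\epsilon_N\to0$ such that, under every schedule bounded by one, the test rejects whenever*
$$\Big|\sum_iW_i\Big|>z\sqrt{\max\{Q,0\}}+\epsilon_N\sqrt N .$$
2. *If $1/2\le b<1$, fix $\epsilon>0$. Some exact tests have power tending to one, uniformly over schedules bounded by one with $|\bar\theta|\ge N^{b-1+\epsilon}$. There are also schedules bounded by one with $\bar\theta\ge N^{b-1-\epsilon}$ against which every exact test has power at most $\alpha+o(1)$.*
3. *If $b>1$, every exact test has power at most $\alpha+o(1)$, uniformly over all schedules.*

Boundedness enters only in the statements about power. The tests must be valid for all null schedules.

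In the first regime, the exact test has the same limiting critical value as the usual network-robust $z$-test whenever $Q/N$ has a positive limit. The losses in the other two regimes are caused entirely by the absence of an outcome bound. With a known bound, inequality (R4) in the Appendix detects effects of size $N^{-1/2+o(1)}$ for every finite $b$.

## 4 Implementation Guidelines

The number $r_\alpha$ need not be computed. Any $r$ with a certified bound $h(r+1)<\alpha$ may be used, and Proposition 1 supplies one.

The constants in Theorem 2 come from general Berry–Esseen bounds. We have not evaluated them, and we expect them to be large. For numerical work, Theorems 3 and 4 are preferable. In Theorem 3, if $N=10^6$ and the largest absolute score is five times the root mean square score, the correction lengthens the interval by about 13%.

Under Assumption 1, part 1 of Theorem 4 and inequality (R4) give the explicit interval
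$$\hat\theta\pm\bar\psi\hat M\left\{\sqrt{\frac{2D\log(2/\beta)}N}+\frac{5r}N\right\}. \tag{3}$$
It misses $\bar\theta_r$ with probability at most $\beta+h(r+1)$. To see that it contains the interval of Theorem 4, note that clipping alters at most $r$ observations. It therefore moves $\hat\theta$ by at most $r\bar\psi\hat M/N$, while $\kappa\le4\bar\psi r/N$. Where they apply, the variance-adaptive intervals of Sandoval et al. (2026) or Freidling (2026) can be used in Theorem 4 instead.

## 5 Conclusion

Exact inference on average effects requires neither imputation nor restrictions on outcomes, provided that $r_\alpha$ extreme effects are set aside. This number is necessary and sufficient. In locally dependent experiments, the remaining cost is a second-order correction to the Wald interval. Unit-level linear hypotheses can be tested without altering the hypothesis, and under a misspecified exposure mapping the cost of doing so changes at degrees $\frac12\log_2N$ and $\log_2N$. The best constant in (2) remains to be determined.

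## Appendix: Lemmas and Main Proofs

We use the following published inequalities. In (R1) and (R2), $c$ is an absolute constant, $s>0$ is the standard deviation of the sum, and distance means the Kolmogorov distance of the standardized sum from $\Phi$.

- **(R1)** If centered variables $\xi_i$ have a dependency graph with closed neighborhoods of size at most $D'$, the distance is at most $c(D')^{c}\sum_i\mathbb E|\xi_i|^3/s^3$ (Chen and Shao, 2004).
- **(R2)** Under complete randomization, the distance for $\sum_iT_ib_i$ is at most $c\max_i|b_i|/s$. This is a special case of Bolthausen (1984).
- **(R3)** Let $S=\sum_ia_i\varepsilon_i$, with independent fair signs $\varepsilon_i$ and $\sigma^2=\sum_ia_i^2>0$. For $x\ge0$, Hoeffding's inequality gives $\Pr(S\ge x)\le e^{-x^2/(2\sigma^2)}$. Also $\Pr(S\ge x)\le3.18\,\bar\Phi(x/\sigma)$ (Bentkus and Dzindzalieva, 2015), and $\Pr(S\ge x)\le\bar\Phi(x/\sigma)+0.56\max_i|a_i|/\sigma$ (Shevtsova, 2010).
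- **(R4)** Under Assumption 1, if all $|W_i|\le a$, then $\Pr(|\hat\theta-\bar\theta|>x)\le2\exp\{-Nx^2/(2Da^2)\}$ (Janson, 2004).

### Lemmas

Fix a schedule $y$ and $r<N$. Let $m_i=\max_e|y_i(e)|$, attained at a relevant cell $(i,e_i^*)$. Let $J$ consist of $r+1$ units with the largest $m_i$. Define
$$M=\min_{i\in J}m_i,\qquad\Omega=\{E_i=e_i^*\text{ for some }i\in J\}.$$
Let $y^\circ$ be $y$ with all outcomes of the units in $J$ set to zero. Then $y^\circ$ is bounded by $M$.

**Lemma 1.**

1. *$\Pr(\Omega^c)\le h(r+1)$, and $\hat M\ge M$ on $\Omega$. Under every assignment, $|Y|_{(r+1)}\le M$.*
2. *$|\bar\theta_r|\le BM$ and $|N\bar\theta_r-\sum_i\theta_i(y^\circ)|\le(3r+1)BM$.*
3. *If $y'$ is bounded by $M$ and differs from $y$ on at most $n$ units, then $|N\bar\theta_r-\sum_i\theta_i(y')|\le2(n+r)BM$.*

*Proof.* At most $r$ units have $m_i>M$. Together with the definitions, this gives part 1. It also shows that at most $r$ effects exceed $BM$ in absolute value, so every such effect is discarded.

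Put $\tilde\theta_i=\theta_i$ for retained units and $\tilde\theta_i=\bar\theta_r$ for discarded units. Then $|\tilde\theta_i|\le BM$ and $\sum_i\tilde\theta_i=N\bar\theta_r$. The difference $\tilde\theta_i-\theta_i(y')$ vanishes unless $i$ is discarded or altered. Its absolute value is at most $2BM$, and at most $BM$ if the unit's outcomes were set to zero. Summing proves parts 2 and 3. ∎

Below, $K$ denotes a quantity of the form $c_\alpha\Lambda^\nu$ whose constants may change from line to line. The next lemma uses a standard linearization of the studentizing term; compare Chen and Shao (2007).

**Lemma 2.** *In Setting A or B, there is $L\ge1$ of the form $c_\alpha\Lambda^\nu$ with the following property. Take a schedule bounded by one, for which $Q$ is conservative in Setting A. Put $S=\sum_i(W_i-\theta_i)$ and $g(x)=\Pr(|S|>z\sqrt V+x)$. Then there is $v\ge0$ such that*
$$g(x)\le\frac{v^2+L}{x^2}\qquad(x>0). \tag{4}$$
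*If $v\ge L$ and $x\ge-zv/4$, then also*
$$g(x)\le\max\Big\{\frac\alpha2,\ 2\bar\Phi\Big(\frac{zv+x-3z}{v+L}\Big)\Big\}+\frac Lv. \tag{5}$$

*Proof.* We first construct random variables $V^*$ and $\Delta\ge0$ with $V\ge V^*-\Delta$. Writing $v^2=\mathbb EV^*$ and $U=V^*-v^2$, they will satisfy
$$\operatorname{Var}S\le v^2+K,\qquad\operatorname{Var}U\le Kv^2,\qquad\mathbb E\Delta\le K. \tag{6}$$
In addition, whenever $|\lambda|\le1$ and $S+\lambda U$ has standard deviation $s>0$,
$$\sup_x|\Pr(S+\lambda U\le sx)-\Phi(x)|\le Kv^2/s^3. \tag{7}$$

*Setting A.* Let $V^*$ be whichever of $Q$ and $\delta\sum_iY_i^2$ has the larger mean, and let $\Delta=0$. Then $v^2\ge\operatorname{Var}S$ and $v^2\ge\delta\sum_i\mathbb EY_i^2$.

Write $V^*=\sum_iR_i$, where $R_i$ is $Y_i\sum_{j\sim i}q_{ij}Y_j$ or $\delta Y_i^2$, respectively. In both cases $|W_i|+|R_i|\le K|Y_i|$. The pairs $(W_i,R_i)$ have a dependency graph that joins units within three steps of $\sim$, so its closed neighborhoods have size at most $D^3$. Hence
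$$\operatorname{Var}U\le D^3\sum_i\mathbb ER_i^2\le Kv^2 .$$
The centered summands of $S+\lambda U$ have absolute third moments summing to at most $K\sum_i\mathbb EY_i^2\le Kv^2$. Thus (R1) gives (7).

*Setting B.* Let $p_t=N_t/N$ and $u_{it}=y_i(t)-N^{-1}\sum_jy_j(t)$. Let $\bar u_t$ be the mean of $u_{it}$ over arm $t$. Define
$$V^*=\sum_{t=0,1}p_t^{-2}\sum_{i:T_i=t}u_{it}^2,\qquad\Delta=N\sum_{t=0,1}\bar u_t^2/p_t .$$
Replacing the divisors $N_t-1$ in the sample variances by $N_t$ shows that $V\ge V^*-\Delta$. We have $v^2=\sum_{t,i}u_{it}^2/p_t\le2\Lambda N$. Also $\mathbb E\bar u_t^2\le1/N_t$, so $\mathbb E\Delta\le2\Lambda^2$. Moreover,
$$S=\sum_i(T_i-p_1)\Big(\frac{u_{i1}}{p_1}+\frac{u_{i0}}{p_0}\Big),\qquad U=\sum_i(T_i-p_1)\Big(\frac{u_{i1}^2}{p_1^2}-\frac{u_{i0}^2}{p_0^2}\Big).$$
For any numbers $b_i$, we have $\operatorname{Var}\sum_iT_ib_i\le\frac N{N-1}p_1p_0\sum_ib_i^2$. The identity
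$$p_1p_0\Big(\frac{u_{i1}}{p_1}+\frac{u_{i0}}{p_0}\Big)^2=\frac{u_{i1}^2}{p_1}+\frac{u_{i0}^2}{p_0}-(u_{i1}-u_{i0})^2$$
then gives $\operatorname{Var}S\le Nv^2/(N-1)\le v^2+4\Lambda$. Since $|u_{it}|\le2$, we also get $\operatorname{Var}U\le Kv^2$. Finally, (R2) bounds the left side of (7) by $K/s$. This is at most $Kv^2/s^3$, because $s^2\le Kv^2$.

*Both settings.* Chebyshev's inequality and (6) give (4).

For (5), take $L\ge\max\{12,z\}$, and suppose $v\ge L$ and $x\ge-zv/4$. By (6), the event $G=\{\Delta\le v,\ U^2\le v^3\}$ has probability at least $1-K/v$. For every real $a$,
$$\sqrt{\max\{1+a,0\}}\ge1+a/2-a^2/2 .$$
Applying this with $a=(U-\Delta)/v^2$ shows that, on $G$,
$$\sqrt V\ge v+\frac{U-\Delta}{2v}-\frac{U^2+\Delta^2}{v^3}\ge v+\frac U{2v}-3 .$$
So, on $G$, the inequality $|S|>z\sqrt V+x$ forces one of the variables $X_\pm=\pm S-zU/(2v)$ to exceed $t=zv+x-3z$. Note that $t\ge zv/2$.

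By (6), each $X_\pm$ has mean zero and standard deviation $s\le v+K$. If $s\le zv\sqrt\alpha/4$, Chebyshev's inequality gives $\Pr(X_\pm>t)\le\alpha/4$. Otherwise (7) gives
$$\Pr(X_\pm>t)\le\bar\Phi\big(t/(v+K)\big)+K/v .$$
Adding the two signs and $\Pr(G^c)$, and enlarging $L$, proves (5). ∎

### Proof of Theorem 1

If $r\ge r_\alpha$, then $h(r+1)\le\alpha$. By Lemma 1, the interval $[-B\hat M,B\hat M]$ covers $\bar\theta_r$ on $\Omega$, so it is exact.

Conversely, let $I$ be exact and fix a schedule $y$. Choose a set $R$ of $r+1$ units and a relevant cell $(i,e_i)$ for each. Let $A$ be the event that none of these cells is realized.

Form $y^{(x)}$ by adding $x/c_i(e_i)$ to $y_i(e_i)$ for each $i\in R$. This raises $r+1$ effects by $x$ and leaves the others unchanged. At least one raised effect is retained, so $\bar\theta_r(y^{(x)})\to\infty$ as $x\to\infty$. On $A$ the two schedules produce the same data. Exactness under $y^{(x)}$ therefore gives
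$$\Pr\nolimits_y\big(A,\ \sup I<\bar\theta_r(y^{(x)})\big)\le\alpha .$$
Letting $x\to\infty$, we obtain
$$\Pr\nolimits_y(A,\ I\text{ is bounded})\le\alpha. \tag{8}$$

Choosing $A$ with probability $h(r+1)$ gives the first bound. That bound is positive when $r<r_\alpha$, which proves necessity.

For (1), draw the $e_i$ independently and uniformly from each unit's relevant cells. For any fixed assignment, $A$ then holds with probability at least $(1-1/k)^{r+1}$. Average (8) over this draw. ∎

### Proof of Proposition 1

Draw the cells of $m$ units at random as above. The average probability of avoiding them all is at least $(1-1/k)^m$, so some choice attains this value.

For the upper bound, greedy selection from any $m$ units gives at least $m/D$ units with pairwise disjoint sets of seeds. Their effective treatments are independent, and each avoids its chosen cell with probability at most $1-p$. The bound on $r_\alpha$ follows from $1-p\le e^{-p}$. ∎

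### Proof of Theorem 2

Write $h=h(r+1)$ and use the notation of Lemma 1. If $M=0$, then $\bar\theta_r=0$ and $|\sum_iW_i|\le r\bar\psi\hat M$, so (2) always covers. Otherwise, rescale the schedule so that $M=1$.

**Step 1: A coupling.** We construct an assignment $\mathbf T^\circ$ that has the law of $\mathbf T$ and is independent of $\Omega$. Its effective treatments will agree with those of $\mathbf T$ outside a set of at most $n=\Lambda(r+1)$ units containing $J$.

In Setting A, independently redraw every seed used by a unit in $J$. Only units linked to $J$ by $\sim$ are affected.

In Setting B, write $T_i=\mathbb I\{\rho(i)\le N_1\}$ for a uniform permutation $\rho$. Draw an independent uniform injection $f:J\to[N]$. As a function of $(\rho|_J,f)$, choose a permutation $\gamma$ that sends $\rho(i)$ to $f(i)$ for $i\in J$ and fixes all points outside $\rho(J)\cup f(J)$. Given $(\rho|_J,f)$, the permutation $\gamma\circ\rho$ is uniform among the extensions of $f$. It is therefore uniform and independent of $\rho|_J$. Use it to define $\mathbf T^\circ$. At most $2(r+1)$ units, including those in $J$, are affected.

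**Step 2: Reduction to a bounded schedule.** Let $W_i^\circ$, $S^\circ$ and $V^\circ$ be computed from $y^\circ$ and $\mathbf T^\circ$. Let $g$ and $v$ be given by Lemma 2 for $y^\circ$.

The two data sets differ on at most $n$ units, and all their outcomes are bounded by $M^+=\max\{\hat M,1\}$. Consequently
$$\Big|\sum_iW_i-\sum_iW_i^\circ\Big|\le KnM^+,\qquad|V-V^\circ|\le Kn(M^+)^2 .$$
For the second bound in Setting A, at most $2nD$ terms of $Q$ and $n$ terms of the floor change. In Setting B, each arm's sum of squares changes by at most $n(M^+)^2$. Its squared sum divided by $N_t$ changes by at most $4n(M^+)^2$. These quantities enter $V$ with the factor $N^2/\{N_t(N_t-1)\}\le2\Lambda^2$.

We have $|\sqrt V-\sqrt{V^\circ}|\le|V-V^\circ|^{1/2}$. Combining these bounds with part 2 of Lemma 1, there is $\ell=K(r+1)\ge L$ such that noncoverage implies
$$|S^\circ|>z\sqrt{V^\circ}+C\hat M-\ell\max\{\hat M,1\}.$$
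Take $C\ge\ell$. The last two terms sum to at least $-\ell$ always, and to at least $C-\ell$ on $\Omega$. Since $\mathbf T^\circ$ is independent of $\Omega$ and $g$ is nonincreasing, the noncoverage probability is at most
$$h\,g(-\ell)+(1-h)\,g(C-\ell). \tag{9}$$

**Step 3: Large variance.** Let $c_1,c_2,\dots$ denote positive constants depending only on $\alpha$. Suppose $v\ge c_1\ell$, where $c_1=\max\{1,4/z\}$. Then (5) applies to both terms of (9). The argument of $\bar\Phi$ in (5) equals
$$z+\frac{x-3z-zL}{v+L}.$$
Because $\bar\Phi$ is Lipschitz and $1\le L\le\ell$, we get
$$g(-\ell)\le\alpha+c_2\ell/v .$$

If $C\ge c_3\ell$ with $c_3$ large enough, the argument at $x=C-\ell$ is at least $z+C/(4v)$. Choose $c_4\le\alpha/2$ such that $2\bar\Phi(z+a)\le\alpha-c_4\min\{a,1\}$ for all $a\ge0$. Then
$$g(C-\ell)\le\alpha-c_4\min\{C/(4v),1\}+\ell/v .$$
As $h<\alpha$, expression (9) is at most
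$$\alpha+(c_2+1)\frac\ell v-(1-\alpha)c_4\min\Big\{\frac C{4v},1\Big\}.$$
Put $c_5=\max\{c_1,(c_2+1)/((1-\alpha)c_4)\}$. The last display is at most $\alpha$ whenever $v\ge c_5\ell$ and $C\ge\max\{c_3,4c_5\}\ell$.

**Step 4: Small variance.** If $v<c_5\ell$, inequality (4) bounds (9) by
$$h+\frac{(c_5^2+1)\ell^2}{(C-\ell)^2}.$$
This is at most $\alpha$ once $C\ge c_6\ell/\sqrt{\alpha-h}$, with $c_6$ large enough. Enlarging $c_6$ also meets the requirements of Step 3. ∎

### Proofs of Corollaries 1 and 2

For Corollary 1, write $N=2n$. The most likely treatment pattern on five given units has three units in one arm and two in the other. Hence, for $n\ge4$,
$$h(5)=\frac{n(n-1)}{8(2n-1)(2n-3)}\le\frac3{70}<0.05 .$$
Apply Theorem 2 with $\Lambda=2$ and $r=4$. The second claim is (1) with $k=2$ and $r=3$.

For Corollary 2, the proof of Theorem 2 uses conservativeness only at $y^\circ$. If $y$ satisfies $H_0$, so does $y^\circ$. Its scores have mean zero, and scores of unlinked units are independent. Thus $\mathbb EQ=\operatorname{Var}(\sum_iW_i)$ at $y^\circ$, and (2) covers $\bar\theta_r=0$ with probability at least $1-\alpha$. ∎

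### Proof of Theorem 3

Apply Lemma 1 with outcomes $W_i$, two cells of weight $1/2$ per unit, and $r=4$. Here $B=1$ and $\Pr(\Omega^c)=1/32$. The case $M=0$ is immediate, so take $M=1$.

For $i\notin J$, write $W_i=\theta_i+a_i\varepsilon_i$, with $|a_i|\le1$. With all sums taken over $i\notin J$, put
$$S=\sum a_i\varepsilon_i,\qquad V^\circ=\sum W_i^2,\qquad\sigma^2=\sum a_i^2,\qquad\tau^2=\sum\theta_i^2 .$$
The units in $J$ contribute at most $5\hat M$ to the sum of the scores, and they can only increase the sum of squares. By part 2 of Lemma 1, noncoverage implies
$$|S|>1.96\sqrt{V^\circ}+45\hat M-13 .$$
Let $g(x)=\Pr(|S|>1.96\sqrt{V^\circ}+x)$. Since $(S,V^\circ)$ is independent of $\Omega$, the noncoverage probability is at most
$$\tfrac1{32}g(-13)+\tfrac{31}{32}g(32). \tag{10}$$

We have $V^\circ=\sigma^2+\tau^2+2\sum\theta_ia_i\varepsilon_i$. If $\tau>0$, Hoeffding's inequality gives
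$$\Pr(V^\circ<\sigma^2-\sigma)\le\exp\Big\{-\frac{(\tau^2+\sigma)^2}{8\tau^2}\Big\}\le e^{-\sigma/2}.$$
The final bound is trivial if $\tau=0$. For $\sigma\ge1$ we have $\sigma^2-\sigma\ge(\sigma-1)^2$, and so
$$g(x)\le\Pr(|S|>1.96\sigma+x-2)+e^{-\sigma/2}. \tag{11}$$
We use the three bounds of (R3) in turn.

If $\sigma\le10$, then $g(32)\le\Pr(|S|>32)\le2e^{-5.12}<0.012$.

If $10<\sigma\le30$, then (11) gives $g(32)\le6.36\,\bar\Phi(2.96)+e^{-5}<0.017$. In both of these cases, (10) is below $1/32+0.017<0.05$.

If $\sigma>30$, then $e^{-\sigma/2}\le0.01/\sigma$. By (11), expression (10) is at most $f(1/\sigma)$, where
$$f(t)=\tfrac1{16}\bar\Phi(1.96-15t)+\tfrac{31}{16}\bar\Phi(1.96+30t)+1.13\,t .$$
The function $f$ is convex on $[0,1/30]$, because both arguments of $\bar\Phi$ are positive there. At the endpoints,
$$f(0)=2\bar\Phi(1.96)<0.05,\qquad f(1/30)<0.0046+0.0030+0.0377<0.05 .$$
Hence $f<0.05$ throughout the interval. ∎

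### Proof of Theorem 4

Let $(M,\Omega)$ and $(M',\Omega')$ be the objects of Lemma 1 for $r$ and $r'$, so $M'\le M$. Let $y'$ be $y$ clipped to $[-M',M']$. It is a fixed schedule that differs from $y$ on at most $r'$ units. By part 3 of Lemma 1,
$$|\bar\theta_r(y)-\bar\theta(y')|\le\kappa M .$$
Clipping the observed outcomes at $M'$ produces exactly the data generated by $y'$. Since $|Y|_{(r'+1)}\le M'$, the set $H$ contains the resulting interval $I_{M'}$ whenever $\hat M\ge M'$.

For part 1, $M'=M$. Coverage holds if $\Omega$ occurs and $I_M$ covers $\bar\theta(y')$.

For part 2, let $\lambda=1+\sqrt{w/\kappa}$. The schedule determines which of two cases applies.

Suppose $M\le\lambda M'$. On $\Omega'$ we have $\kappa M\le(\kappa+\sqrt{\kappa w})\hat M$. Coverage then holds if $I_{M'}$ covers $\bar\theta(y')$. The failure probability is at most $\beta+h(r'+1)$.

Suppose $M>\lambda M'$. Outside an event of probability at most $\eta+h(r+1)$, the event $\Omega$ occurs and $\bar\theta(y')$ lies within $wM'$ of $I_{M'}$. The distance from $\bar\theta_r$ to $H$ is then at most
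$$wM'+\kappa M\le(w/\lambda+\kappa)\hat M\le(\sqrt{\kappa w}+\kappa)\hat M .\qquad∎$$

### Proof of Proposition 2

For each of the $m$ units with $\theta_i\ne0$, choose a relevant cell $(i,e_i)$ and subtract $\theta_i/c_i(e_i)$ from its outcome. The new schedule satisfies $H_0$. It generates the same data as $y$ on the event $A$ that no chosen cell is realized. Hence any exact test $\varphi$ satisfies $\mathbb E_y[\varphi\,\mathbb I_A]\le\alpha$. Averaging over independent uniform choices of the cells gives $(1-1/k)^m\,\mathbb E_y\varphi\le\alpha$. ∎

### Proof of Theorem 5

Each cell has probability $2^{-d-1}$, and each unit has at least $k=\lceil p_*2^{d+1}\rceil$ relevant cells. Also $B=2$, $\bar\psi\le2/p_*$ and $D\le d^2+1$. Put
$$r=\lceil D\,2^{d+1}\log(2/\alpha)\rceil .$$
Both $k$ and $r$ equal $N^{b+o(1)}$. If $b<1$, then $r<N$ for large $N$, and Proposition 1 gives $h(r+1)\le\alpha/2$. For the finitely many remaining $N$, use the test that never rejects.

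*Part 1.* Use Corollary 2 with $\delta=1/\log N$. Then $\Lambda=N^{o(1)}$, so we may take $C=N^{b+o(1)}=o(\sqrt N)$. For a schedule bounded by one,
$$z\sqrt V+C\hat M\le z\sqrt{\max\{Q,0\}}+z\sqrt{N/\log N}+C .$$
The last two terms are $o(\sqrt N)$.

*Part 2.* Reject when interval (3), with $\beta=\alpha/2$, excludes zero. This test is exact. For schedules bounded by one, the half-width is at most $N^{b-1+o(1)}$, and
$$\operatorname{Var}\hat\theta\le D\bar\psi^2/N=N^{-1+o(1)}.$$
Chebyshev's inequality gives the claimed uniform power.

For the lower bound, take $m=\lceil N^{b-\epsilon}\rceil$ units. Set $y_i(e)=\operatorname{sign}c_i(e)$ for these units, and set all other outcomes to zero. Then $\bar\theta=2m/N\ge N^{b-1-\epsilon}$. Since $m=o(k)$, Proposition 2 bounds the power by $\alpha+o(1)$.

*Part 3.* Here $N=o(k)$. Every schedule has at most $N$ nonzero effects, so Proposition 2 bounds the power by $\alpha(1-1/k)^{-N}=\alpha+o(1)$. ∎
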